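# Rolling Accumulation: Synchronous Rates for Overlapped Sharded Training Without a Third Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

ACCO hides communication behind gradient accumulation while preserving the behavior of synchronous training. It pays with a third model-sized buffer and two full exchanges per optimizer step. We show that, when bandwidth is the bottleneck, synchronous convergence rates require neither. Let $K$ parameter blocks close their accumulation windows in turn, so that one block is exchanged in place per micro-batch. Gradients are then evaluated at mixtures of old and new blocks. We prove that such a run is nevertheless reproduced exactly by a synchronous run on another function with the same smoothness and convexity. Consequently, every separable, time-invariant Lipschitz optimizer keeps its worst-case linear rate, provided the accumulator is weighted geometrically. For Polyak's heavy ball, no other weights work. We also approach the optimal contraction factor $1-1/\sqrt\kappa$ per exchange, and recover the exact noise floor of synchronous SGD on nonconvex functions.

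## 1 Introduction

With ZeRO-1 [1], a worker stores two model-sized arrays: the parameters and a gradient accumulator. It waits while they are exchanged. Delayed Parameter Update (DPU) [2] removes the wait, but applies stale gradients. ACCO, due to Nabli et al. [3], repairs the staleness by first exchanging half a batch to predict the next iterate.

The repair has two costs. Like DPU, ACCO needs a third array, which raises memory from 31 GB to 46 GB in the example of [3]. It also spends two exchanges on each step. Since overlap can at most halve the duration of a step, a rate known only up to constants cannot tell whether these costs are justified. We therefore ask: *can one accumulate while communicating, with two buffers and one exchange per step, at no loss in the convergence rate?*

We show that one can, by staggering the accumulation windows of different blocks (Fig. 1). **(1)** A staggered run is simulated exactly by a synchronous run on a function of the same class. **(2)** Linear rates therefore transfer without any new analysis of the optimizer. So do noiseless error floors along bounded runs, even for discontinuous optimizers. **(3)** The rate dictates the accumulation weights, and we prove them unique for heavy ball. **(4)** Triple momentum keeps its optimal rate, with the variance divided by $K$. **(5)** Nonconvex SGD keeps its exact noise floor, however the noise is correlated across blocks. **(6)** In a bandwidth-limited model of a $J$-layer network, the schedule runs in place and idles a fraction $1/(J+1)$ of the time.

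```
slot       0    1    2    3    4    5    6    7
block 0  [ θ0   θ0   θ0 ][θ1   θ1   θ1 ][θ2   θ2
block 1    θ0 [ θ0   θ0   θ0 ][θ1   θ1   θ1 ][θ2
block 2    θ0   θ0 [ θ0   θ0   θ0 ][θ1   θ1   θ1 ]
```

*Figure 1: Rolling accumulation with $K=3$. A block is exchanged and updated at each closing bracket.*

*Table 1: Costs when a full exchange lasts $K$ micro-batches. Memory refers to the 7.5B-parameter, 64-worker example of [3].*

| Method | Memory | Time per step | Micro-batches per step | Noiseless dynamics |
|---|---|---|---|---|
| ZeRO-1 | 31 GB | $\approx 2K$ | $K$ | synchronous |
| DPU | 46 GB | $K$ | $K$ | delayed |
| ACCO | 46 GB | $2K$ | $2K$ | synchronous |
| Rolling | 31 GB | $\approx K$ | $K$ | synchronous on a lifted function |

## 2 Related work

**Overlap through a one-step delay.** DPU, ACCO and its local extension LACCO [4] exchange the whole model while computing on an earlier or predicted version. A delay provably slows first-order span methods [5]. Gürbüzbalaban et al. [6] show that one step of delay already destroys the $\sqrt\kappa$ acceleration of heavy ball and Nesterov's method. Their delay-adapted tunings contract by $1-1/(2\sqrt\kappa)$ per step on quadratics. On smooth strongly convex functions they obtain $1-c/(3\sqrt\kappa)$, for $c<2/3$ and large $\kappa$. Per exchange, our factors approach $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $1-1/\sqrt\kappa$ respectively. Their model also covers pure latency, which ours does not.

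**Partial exchanges and error feedback.** The schedule has clear precedents. Ako [7] sends accumulated gradient partitions in round-robin order. COVAP [8], the closest work, combines cyclic tensor selection, error feedback and overlap. Streaming DiLoCo [9] staggers fragments between local steps. For SGD with uniform weights, our iteration is cyclic sparsification with error feedback, up to initialization.

Existing analyses treat the withheld gradient as a compression error. They give rates up to constants for particular optimizers [10, 11, 12], or tight rates against a worst-case compressor [13]. To our knowledge, the exact simulation, the lossless transfer of rates and the characterization of the weights are new.

**Tools.** Lifting a periodic system to a time-invariant one is classical in sampled-data control [14], as is pairing a hold with its adjoint sampler. Exponentially weighted sums of interpolation inequalities come from [15]. We use triple momentum [16] in the form, and with the potential, of [17]. Section 4 uses priority scheduling of layers [18].

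## 3 Method

### 3.1 Background and notations

For $L>0$ and $-L\le\mu<L$, let $\mathcal F_{\mu,L}$ contain the differentiable functions, in every dimension $d$, that have a minimizer $\theta^*$ and satisfy
$$\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2.\tag{1}$$
Let $\mathcal Q_{\mu,L}$ be the quadratics among them, and let $\mathcal C$ denote either class. Write $\Delta=f(\theta_0)-f(\theta^*)$, and $\kappa=L/\mu$ when $\mu>0$.

A *slot* is the time of one micro-batch. In slot $t$, all workers compute at the same point $x_t$. The average of their gradients is $\nabla f(x_t)+\zeta_t$. Given the past, $\zeta_t$ has mean zero and second moment at most $\sigma^2$. An *exchange* consists of a reduce-scatter, a sharded optimizer step and an all-gather.

**Optimizers.** The coordinates are grouped into cells of a fixed size. The optimizer $\mathtt{Opt}$ applies one fixed map to the state and gradient of each cell, and its state $s$ includes the parameters $\theta$. With constant hyperparameters, this covers momentum methods, sign descent, AdamW without bias correction, and Muon on matrices of a common shape.

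**Distributed Data Parallelism (DDP).** Our reference is the noiseless synchronous iteration
$$s_{n+1}=\mathtt{Opt}(s_n,\nabla f(\theta_n)).\tag{DDP}$$
DPU uses $\nabla f(\theta_{n-1})$ instead. Noiseless ACCO, started with equal true and predicted parameters, performs one DDP step every two exchanges.

### 3.2 Rolling accumulation

Split the cells into $K$ blocks, indexed by superscripts $j=0,\dots,K-1$. The $n$-th window of block $j$ is $I_n^j=\{nK+j,\dots,nK+j+K-1\}$. Set $\theta_n=\theta_0$ for $n<0$. Given weights $w_0,\dots,w_{K-1}\ge0$ with sum one, rolling accumulation is
$$x_t^j=\theta_n^j\ \ (t\in I_n^j),\qquad m_n^j=\sum_p w_p\nabla_jf(x_{nK+j+p}),\qquad s^j_{n+1}=\mathtt{Opt}(s^j_n,m^j_n+\xi^j_n),\tag{RA}$$
where $\xi_n^j=\sum_pw_p\zeta^j_{nK+j+p}$. Note that $\theta_n=x_{nK+K-1}$, and that $m_n$ is a fixed function of $(\theta_{n-1},\theta_n,\theta_{n+1})$.

For $0<\rho\le1$, the **$\rho$-weights** are $w_p\propto\rho^{-2p/K}$. Ordinary accumulation is the case $\rho=1$. We have $w_p\le1/(K\rho^2)$, and the windows of index $n$ cover fewer than $2K$ slots. Orthogonality of the noise across slots gives
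$$\mathbb E\|\xi_n\|^2\le\frac{2\sigma^2}{K\rho^4},\qquad\text{and, if }\rho=1,\quad\sum_{n<T}\mathbb E\|\xi_n\|^2\le\frac{(T+1)\sigma^2}K.\tag{2}$$

**Theoretical analysis.** The main observation is that holding a block over a window, and averaging its gradient over that same window, are adjoint operations. Hence the sequence $(m_n)$ is an exact gradient, in a suitable inner product, of the loss summed along the trajectory:
$$\Phi\propto\sum_t\rho^{-2t/K}\big(f(x_t)-f(\theta^*)\big).$$
One synchronous step on $\Phi$ shifts the trajectory by one index. We state the consequences here and prove them in Appendix A.

**Proposition 3.1 (Exact simulation).** *Let $s_0,\dots,s_T$ be a noiseless run of (RA) on $f\in\mathcal C$, with $\rho$-weights and $\rho^{2/K}$ rational. There are an integer $Q$, a function $F\in\mathcal C$ and a DDP run $(S_k)$ of the same optimizer on $F$ such that:*

- *the variable of $F$ consists of $Q\rho^{-2(n+j/K)}$ copies of block $j$, labeled $(n,j)$, for each $j$ and each $0\le n\le T$;*
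- *in $S_k$, every copy labeled $(n,j)$ equals $s^j_{n+k}$ whenever $k\le n\le T-k$.*

**Proposition 3.2 (Linear rates).** *Let $\mu>0$ and let $\mathtt{Opt}$ be Lipschitz. Let $s^*$ be obtained from $\theta^*$ by a fixed cellwise map. Suppose that every DDP run on every $f\in\mathcal C$ satisfies $\|s_n-s^*\|\le C\rho_0^n\|s_0-s^*\|$. Then, for every $\rho\in(\rho_0,1]$, (RA) with $\rho$-weights satisfies*
$$\sum_{n=0}^T\rho^{-2n}\,\mathbb E\|s_n-s^*\|^2\le C'\Big(\|s_0-s^*\|^2+\frac{\sigma^2}K\sum_{n=0}^T\rho^{-2n}\Big)$$
*on every $f\in\mathcal C$. The constant $C'$ does not depend on $K$, $T$, $d$, $f$ or the partition.*

For $\rho<1$, this gives $\mathbb E\|s_n-s^*\|^2=O(\rho^{2n}+\sigma^2/K)$. Conversely, noiseless (RA) equals DDP when $f$ is a sum of functions of single blocks. The two worst-case linear rates, understood as infima, thus coincide.

**Proposition 3.3 (Error floors).** *Let $\mathtt{Opt}$ be arbitrary. Let $G$ and $P$ each be the sum over cells of a fixed nonnegative function. Suppose that, for some $A_k\to0$ and $B$, every DDP run on every $f\in\mathcal C$ satisfies*
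$$\frac1k\sum_{i<k}G(\nabla f(\theta_i))\le A_k\big(\Delta+P(s_0)\big)+Bd\qquad(k\ge1).$$
*Then every noiseless run of (RA) on $f\in\mathcal C$ with uniform weights, along which $\theta_n$ and $P(s_n)$ are bounded, satisfies $\limsup_T\frac1T\sum_{n<T}G(m_n)\le Bd$.*

For example, sign descent has $G=\|\cdot\|_1$, $P=0$, $A_k=1/(\eta k)$ and $B=L\eta/2$.

One might expect that giving more weight to fresh gradients could only help. The next result rules this out.

**Proposition 3.4 (The weights are forced).** *Let $K\ge2$ and $\mu>0$. Consider heavy ball with Polyak's parameters,*
$$\theta_{n+1}=\theta_n-\eta m_n+\rho^2(\theta_n-\theta_{n-1}),\qquad\eta=\frac4{(\sqrt L+\sqrt\mu)^2},\quad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*The recursion (RA) has spectral radius at most $\rho$ for every $f\in\mathcal Q_{\mu,L}$ and every partition if and only if it uses the $\rho$-weights. If it uses only the freshest gradient ($w_{K-1}=1$) and $\kappa\ge64$, it diverges on some $f\in\mathcal Q_{\mu,L}$.*

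The constant $C'$ in Proposition 3.2 can be large. For two standard optimizers, direct arguments give quantitative bounds.

**Proposition 3.5 (Acceleration).** *Let $f\in\mathcal F_{\mu,L}$ with $\kappa\ge4$, and let $0<\varepsilon\le1$. Put $\Lambda=(1+\varepsilon)L$, $r=\sqrt{\mu/\Lambda}$ and $\rho=1-r$. Run (RA) with $\rho$-weights, $z_0=\theta_0$, $\hat m_n=m_n+\xi_n$ and the triple momentum update*
$$z_{n+1}=\rho z_n+r\Big(\theta_n-\frac{\hat m_n}\mu\Big),\qquad\theta_{n+1}=\frac{2r}{1+r}z_{n+1}+\frac\rho{1+r}\Big(\theta_n-\frac{\hat m_n}\Lambda\Big).$$
*Then, for an absolute constant $C_0$ and all $K$ and $T$,*
$$\mathbb E\|z_T-\theta^*\|^2\le\frac{C_0}{\varepsilon^2}\Big(\kappa\rho^{2T}\|\theta_0-\theta^*\|^2+\frac{\sigma^2}{K\mu\sqrt{\mu L}}\Big).$$

As $\varepsilon\to0$, the factor $\rho$ tends to $1-1/\sqrt\kappa$. In high dimension, no deterministic first-order method has a better worst-case factor per gradient evaluation on $\mathcal F_{\mu,L}$ [19]. Placing the hard function inside one block gives the same limit for any deterministic schedule that refreshes each fixed block once per $K$ slots.

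**Proposition 3.6 (Nonconvex SGD).** *Let $f\in\mathcal F_{-L,L}$, use uniform weights, and let $\theta_{n+1}=\theta_n-\eta(m_n+\xi_n)$.*

*(i) If $\sigma=0$ and $\eta<2/L$, then $\sum_{n\ge0}\|m_n\|^2\le\dfrac{2\Delta}{\eta(2-L\eta)}$.*

*(ii) If $\eta\le1/L$, then*
$$\frac1T\sum_{n<T}\mathbb E\|m_n\|^2\le\frac{2\Delta}{\eta T}+\frac{\sigma^2}K\Big(\frac{L\eta}{2-L\eta}+\frac1T\Big).$$

*(iii) In all cases, $\sum_{n<T}\|\nabla f(\theta_n)-m_n\|^2\le L^2\eta^2\sum_{n<T}\|m_n+\xi_n\|^2$.*

The floor in (ii) is exactly that of synchronous SGD with $K$ micro-batches [20], and it is attained on $f=L\|\theta\|^2/2$. If $M^2$ denotes the left side of (ii), then (iii) bounds the root mean square of the true gradients by $(1+L\eta)M+L\eta\sigma\sqrt{2/K}$.

The usual proof of (ii) fails here. A sample moves some blocks while other windows are still open, so $m_n$ and $\xi_n$ are correlated. We cancel this correlation by averaging descent inequalities over geometrically distributed lags.

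## 4 Time and memory

In (RA), a block's new value is used in the slot right after its window closes. This requires almost no waiting.

Consider a chain of $J$ identical layers. Suppose that a full exchange takes at most $K$ slots, that exchange time is proportional to size, and that exchanges can be interrupted. Let each block contain a fraction $1/K$ of every layer.

**Proposition 4.1.** *In this model, (RA) can run with a pause of $1/J$ slot per micro-batch, using only the parameter and accumulator arrays of ZeRO-1.*

*Proof.* Insert the pause between each backward pass and the next forward pass. Let $U_i$ be the interval from the end of the backward pass of layer $i$ to the start of its next forward pass, with $U_0=\emptyset$. These intervals are nested, and $|U_i|=i/J$.

The due part of layer $i$ takes time at most $1/J$ to exchange. Send it during $U_i\setminus U_{i-1}$. These sets are disjoint within a slot and across slots. During $U_i$, the computation touches neither the parameters nor the accumulator of layer $i$, so the exchange can be done in place. ∎

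With aligned windows, the same scheduling hides only about one of the $K$ slots of communication, because only the last micro-batch releases any data.

## Conclusion

When bandwidth is the bottleneck, staggered and correctly weighted windows retain synchronous worst-case rates with the memory of ZeRO-1 and one exchange per step. The results concern guarantees over a function class: on a given $f$, the trajectory generally differs from that of DDP. They do not cover network latency, heterogeneous workers, global gradient clipping or time-varying hyperparameters. We report no experiments, and the timing model is idealized.

## A Proofs of Section 3

We use one standard fact [21, Thm. 2.1.5]. If $h$ is convex and $\ell$-smooth, then
$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\tfrac1{2\ell}\|\nabla h(y)-\nabla h(x)\|^2.\tag{3}$$
For $\rho$-weights, put $\omega_t=w_0\rho^{-2t/K}$ and $c_{n,j}=\rho^{-2(n+j/K)}$. Then
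$$\omega_{nK+j+p}=c_{n,j}\,w_p.\tag{4}$$

### A.1 Exact simulation (Proposition 3.1)

**The lifted function.** For $Y=(y_0,\dots,y_T)\in(\mathbb R^d)^{T+1}$, set $y_n=\theta^*$ at all other $n\in\mathbb Z$. Let $x_t(Y)^j=y_n^j$ for $t\in I_n^j$. Define
$$\Phi(Y)=\sum_{t\in\mathbb Z}\omega_t\big(f(x_t(Y))-f(\theta^*)\big),\qquad\|Y\|_c^2=\sum_{n=0}^T\sum_jc_{n,j}\|y_n^j\|^2.$$
The first sum has finitely many nonzero terms. Its minimum is $0$, attained at $(\theta^*,\dots,\theta^*)$. By (4),
$$\sum_t\omega_t\|x_t(Y)-x_t(Y')\|^2=\|Y-Y'\|_c^2.$$
Summing (1) over $t$ therefore shows that $\Phi$ satisfies (1) in the norm $\|\cdot\|_c$. It is quadratic if $f$ is. By (4) again, its gradient in the corresponding inner product is
$$(\nabla\Phi(Y))_n^j=\sum_pw_p\nabla_jf(x_{nK+j+p}(Y)).\tag{5}$$

**Return to a Euclidean norm.** Choose $Q$ so that all $Qc_{n,j}$ are integers. Let $\iota$ make $Qc_{n,j}$ copies of each $y_n^j$, and let $\pi$ average the copies. Then $\|\iota Y\|^2=Q\|Y\|_c^2$, and $\iota\pi$ is an orthogonal projection. Hence
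$$F(X)=Q\Phi(\pi X)+\tfrac L2\|X-\iota\pi X\|^2$$
belongs to $\mathcal C$, and $\nabla F(\iota Y)=\iota\nabla\Phi(Y)$.

**The run.** Start DDP on $F$ at $S_0=\iota(s_0,\dots,s_T)$. Copies with the same label stay equal, since $\mathtt{Opt}$ acts cellwise. Suppose the claim holds at step $k$, and let $k+1\le n\le T-k-1$. The parameters at indices $n-1,n,n+1$ are then $\theta_{n+k-1},\theta_{n+k},\theta_{n+k+1}$. By (5), the gradient at index $n$ is $m_{n+k}$. The next state there is $s_{n+k+1}$, which completes the induction. ∎

The same induction applies pathwise to a noisy run. One adds $\Xi_k=\iota\big((\xi_{n+k})_{0\le n\le T}\big)$ to the gradient at step $k$, with $\xi_n$ replaced by $0$ for $n\ge T$.

### A.2 Linear rates (Proposition 3.2)

Fix $k\ge1$ with $2C^2(\rho_0/\rho)^{2k}\le\frac12$. Put
$$\lambda_n=\sum_jc_{n,j}\|s_n^j-s^{*j}\|^2,\qquad\nu=\sum_{n<T}\sum_jc_{n,j}\|\xi_n^j\|^2.$$

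**All but the first $2k$ terms.** Assume first that $\rho^{2/K}$ is rational, and take the noisy lifted run of A.1. Since $c_{n,j}$ is nondecreasing in $n$, we have $\|\Xi_i\|^2\le Q\nu$. Compare this run with the noiseless one started at $S_0$. Lipschitz continuity and the hypothesis, applied to $F$, give
$$\|S_k-S^*\|\le C\rho_0^k\|S_0-S^*\|+C_1\sqrt{Q\nu},$$
where $C_1$ depends only on $k$, $L$ and $\mathtt{Opt}$.

We have $\|S_0-S^*\|^2=Q\sum_{n=0}^T\lambda_n$. Keeping only the exactly simulated indices gives $\|S_k-S^*\|^2\ge Q\rho^{2k}\sum_{n=2k}^T\lambda_n$. Thus
$$\sum_{n=2k}^T\lambda_n\le\frac12\sum_{n=0}^T\lambda_n+2C_1^2\rho^{-2k}\nu,$$
and so
$$\sum_{n=0}^T\lambda_n\le2\sum_{n<2k}\lambda_n+4C_1^2\rho^{-2k}\nu.\tag{6}$$
For fixed $k$ and fixed inputs $\xi_n$, both sides of (6) are continuous in $\rho$. Approximating $\rho$ from above removes the rationality assumption.

**The first $2k$ terms.** Let $y_t$ be the expected squared distance to $s^*$ of the state in force during slot $t$. It equals $y_0$ for $t<K$. For $t\ge K$, each block either has its initial state, or was obtained by one optimizer step from its state in slot $t-K$.

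The hypothesis implies $\mathtt{Opt}(s^*,0)=s^*$. Jensen's inequality gives $\|m_n^j\|^2\le(K\rho^2)^{-1}\sum_{u\in I_n^j}\|\nabla_jf(x_u)\|^2$. Summing over blocks and using (2), we find
$$y_t\le C_2\Big(y_0+\frac{\sigma^2}K+y_{t-K}+\frac1K\sum_{0\le u<t}y_u\Big),$$
where $C_2\ge1$ depends only on $\rho$, $L$ and $\mathtt{Opt}$. Choose $\gamma>0$ with $C_2(e^{-\gamma}+1/\gamma)\le\frac12$. By induction, $y_t\le2C_2(y_0+\sigma^2/K)e^{\gamma t/K}$.

Since $\mathbb E\|s_n-s^*\|^2=y_{nK+K-1}$, this bounds the first $2k$ terms uniformly in $K$. Take expectations in (6), and use (2) and $\rho^{-2n}\le c_{n,j}\le\rho^{-2n-2}$. ∎

### A.3 Error floors (Proposition 3.3)

For $\rho=1$ we can take $Q=1$ and $F=\Phi$, in dimension $(T+1)d$. At each step $i<k$, the lifted gradient contains $m_{2k},\dots,m_{T-1}$ among its components, by A.1. As $G$ is nonnegative and additive, the hypothesis applied to $F$ gives
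$$\sum_{n=2k}^{T-1}G(m_n)\le A_k\Big(\Phi(\theta_0,\dots,\theta_T)+\sum_{n=0}^TP(s_n)\Big)+B(T+1)d.$$
By boundedness, the parenthesis is $O(T)$, independently of $k$. Divide by $T$, let $T\to\infty$, and then let $k\to\infty$. ∎

### A.4 Uniqueness of the weights (Proposition 3.4)

Put $\beta=\rho^2$ and $\theta^*=0$. Write the Hessian $H$ as $\eta H=(1+\beta)I+A$. Then $f\in\mathcal Q_{\mu,L}$ exactly when $\|A\|\le2\rho$. Define
$$W_r=\sum_{p<r}w_p,\qquad a_r(z)=1-W_r+W_r/z,\qquad\alpha_r=a_r(\beta).$$
Substitute $\theta_n=z^nv$ in (RA). The eigenvalues of the recursion are the zeros of
$$\chi(z)=\det\big((z+\beta/z)I+A(z)\big).$$
Here $A(z)$ is obtained from $A$ by multiplying block $(i,i+r)$ by $a_r(z)$ and block $(i+r,i)$ by $za_{K-r}(z)$, for $r\ge1$.

The coefficients of $z$ and $1/z$ in $A(z)$ are strictly triangular. Thus $z^d\chi(z)$ is monic of degree $2d$, with constant term $\beta^d$. As in Kahan's bound for over-relaxation, the spectral radius is at most $\rho$ only if all zeros have modulus $\rho$.

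**Sufficiency.** Under DDP, every eigenvalue has modulus $\rho$. By compactness of $[\mu,L]$, the hypothesis of Proposition 3.2 holds for each $\rho_0>\rho$. Varying the initial momentum makes $(\theta_0,\theta_1)$ arbitrary. Hence the spectral radius with $\rho'$-weights is at most $\rho'$, for every $\rho'\in(\rho,1]$. Let $\rho'\downarrow\rho$ and use continuity of the zeros.

**Necessity.** Call a Laurent polynomial *symmetric* if it is invariant under $z\mapsto\beta/z$. If all zeros of $\chi$ have modulus $\rho$, this map sends them to their conjugates. Comparing leading coefficients shows that $\chi$ is symmetric.

Comparing the coefficients of $z$ and $1/z$ also gives
$$za_ra_{r'}\text{ is symmetric}\iff W_rW_{r'}=\beta(1-W_r)(1-W_{r'})\iff\beta\alpha_r\alpha_{r'}=1.\tag{7}$$
When these conditions hold, $za_{r'}(z)=a_r(\beta/z)/\alpha_r$.

We test matrices $A$ that couple two or three coordinates, with zero diagonal and a common small off-diagonal entry $\epsilon$. Uncoupled coordinates contribute only symmetric factors, and we omit them.

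For two coordinates in blocks $0$ and $r$, we have $\chi=(z+\beta/z)^2-\epsilon^2za_ra_{K-r}$. Therefore
$$\beta\alpha_r\alpha_{K-r}=1\qquad(0<r<K).\tag{8}$$

Next let $r_1+r_2+r_3=K$ with all $r_i\ge1$, and take coordinates in blocks $0$, $r_1$ and $r_1+r_2$. By (7) and (8), the coefficient of $\epsilon^3$ in $\chi$ is
$$E(z)+\gamma E(\beta/z),\qquad E=za_{r_1}a_{r_2}a_{r_3},\qquad\gamma=(\beta\alpha_{r_1}\alpha_{r_2}\alpha_{r_3})^{-1}.$$
Its symmetry forces either $\gamma=1$ or the symmetry of $E$. In the second case, $E$ has no $z^2$ term, so its $z^{-2}$ coefficient $W_{r_1}W_{r_2}W_{r_3}$ vanishes. One factor $a_{r_i}$ is then identically $1$, and (7) applied to the other two again gives $\gamma=1$.

Take $(r_1,r_2)=(1,r)$ and use (8). This yields $\alpha_{r+1}=\alpha_1\alpha_r$ for $1\le r\le K-2$. Together with (8), it gives $\alpha_r=\beta^{-r/K}$ for $0\le r\le K$. Hence $w_p\propto\alpha_{p+1}-\alpha_p\propto\rho^{-2p/K}$.

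**The freshest gradient.** If $w_{K-1}=1$, two coordinates with $\epsilon=2\rho$ give $\chi=(z+\beta/z)^2-4\beta z$. For $\kappa\ge64$ we have $\beta>16/27$, so $\chi(9\beta/4)<0$. There is therefore a real zero larger than $9\beta/4>1$. ∎

### A.5 Acceleration (Proposition 3.5)

Translate so that $\theta^*=0$ and $f(0)=0$, and let $T\ge1$. Put $R=\|\theta_0\|$, $\ell=L-\mu$ and $\ell'=\Lambda-\mu\ge(1+\varepsilon)\ell$. Note that $\rho\ge\frac12$.

**A weighted inequality.** Let $h=f-\frac\mu2\|\cdot\|^2$ and $\psi=h-\|\nabla h\|^2/(2\ell)$. Inequality (3) reads
$$\psi(x)-\psi(y)\le\big\langle\nabla h(x),\,x-y-(\nabla h(x)-\nabla h(y))/\ell\big\rangle.$$
Taking $x=0$ shows that $\psi\ge0$. Write $u_t=\nabla h(x_t)$, and combine the choices $y=x_{t-K}$ and $y=0$:
$$\psi(x_t)-\rho^2\psi(x_{t-K})\le\big\langle u_t,\,x_t-\rho^2x_{t-K}-(u_t-\rho^2u_{t-K})/\ell\big\rangle.$$
Multiply by $\omega_t$ and sum over $-\infty<t<(T+1)K$. Since $\rho^2\omega_t=\omega_{t-K}$, the left side telescopes to a nonnegative number.

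Redefine $u_t=0$ for $t\ge(T+1)K$, so that the right side is a sum over the complete windows with $n\le T$. Put
$$\bar u_n^j=\sum_pw_pu^j_{nK+j+p},\qquad e_n=\bar u_n-\rho^2\bar u_{n-1}.$$
Then $\bar u_n=m_n-\mu\theta_n$ for $0\le n<T$, and $\bar u_n=\nabla h(\theta_0)$ for $n<0$.

On bounded sequences, consider $\mathcal B(v)=\sum_{n\le T}\rho^{-2n}\langle v_n,v_n-\rho^2v_{n-1}\rangle$. Expanding squares and telescoping gives
$$2\mathcal B(v)\ge\rho^{-2T}\|v_T\|^2+\sum_{n\le T}\rho^{-2n}\|v_n-\rho^2v_{n-1}\|^2.$$
In particular, $\mathcal B$ is convex. Apply Jensen's inequality to it over the position $p$, within each block.

From now on, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ give block $j$ the weight $\rho^{-2j/K}$, so that $\|v\|\le|v|\le\|v\|/\rho$. Using (4) and multiplying by $\ell'$, we obtain
$$0\le\sum_{n\le T}\rho^{-2n}\big\langle\bar u_n,\ell'(\theta_n-\rho^2\theta_{n-1})-e_n\big\rangle-\frac\varepsilon2\rho^{-2T}|\bar u_T|^2-\frac\varepsilon2\sum_{n=0}^T\rho^{-2n}|e_n|^2.\tag{9}$$

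**Inserting the algorithm.** Let $y_n=(\mu\rho/r)z_n$. The two updates become
$$y_{n+1}=\rho(y_n-\bar u_n-\xi_n)\quad(0\le n<T),$$
$$\ell'(\theta_n-\rho^2\theta_{n-1})-e_n=2y_n-\bar u_n-\rho^2\xi_{n-1}\quad(0\le n\le T).$$
At $n=0$ we use the convention $\xi_{-1}=-\nabla f(\theta_0)$. We now bound the terms of (9).

- The terms with $n<0$ sum to $\rho^2\langle\bar u_{-1},\ell'\theta_0-\bar u_{-1}\rangle\le L^2R^2$.
- The term containing $\xi_{-1}$ is $\rho^2\langle e_0+\rho^2\bar u_{-1},\nabla f(\theta_0)\rangle\le\frac\varepsilon4|e_0|^2+\frac2\varepsilon L^2R^2$.
- For $0\le n<T$,
$$\langle\bar u_n,2y_n-\bar u_n\rangle=|y_n|^2-\rho^{-2}|y_{n+1}|^2+|\xi_n|^2+2\langle\bar u_n-y_n,\xi_n\rangle.$$
- For $n=T$, we have $\langle\bar u_T,2y_T-\bar u_T\rangle-\frac\varepsilon2|\bar u_T|^2\le(1-\frac\varepsilon3)|y_T|^2$.

Both $y_n^j$ and $\bar u_{n-1}^j$ are determined before $I_n^j$ begins, so they are orthogonal to $\xi_n^j$ in expectation. For $0\le n<T$, the terms containing $\xi_n$ thus have expectation $\rho^{-2n}$ times
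$$\mathbb E\big[|\xi_n|^2+\langle(2-\rho^2)e_n-e_{n+1},\xi_n\rangle\big]\le\mathbb E\Big[\frac6\varepsilon|\xi_n|^2+\frac\varepsilon4|e_n|^2+\frac\varepsilon4|e_{n+1}|^2\Big].$$

The last sum in (9) absorbs all the terms $|e_n|^2$. The terms $|y_n|^2$ telescope, and $|y_0|^2\le\mu\Lambda R^2\le L^2R^2$. Hence
$$\frac\varepsilon3\rho^{-2T}\,\mathbb E|y_T|^2\le\frac4\varepsilon L^2R^2+\frac6\varepsilon\sum_{n=0}^{T-1}\rho^{-2n}\,\mathbb E|\xi_n|^2.$$
The result follows from $|y_T|^2\ge\mu\Lambda\|z_T\|^2/4$, the bound (2), and $\sum_{i\ge1}\rho^{2i}\le1/r$. ∎

### A.6 Nonconvex SGD (Proposition 3.6)

Freeze the sequence by setting $\theta_n=\theta_T$ for $n\ge T$. Define $x_t$ and $m_n$ from the frozen sequence for all integers $t$ and $n$. This leaves $m_0,\dots,m_{T-1}$ unchanged. Put $\delta_n=\theta_{n+1}-\theta_n$.

Applying (3) to the convex, $2L$-smooth function $\frac L2\|\cdot\|^2-f$ gives
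$$f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2-\tfrac1{4L}\|L(y-x)-\nabla f(y)+\nabla f(x)\|^2.$$
Take $(x,y)=(x_t,x_{t+kK})$, sum over $t\in\mathbb Z$, and divide by $K$. On $I_n^j$, block $j$ of $y-x$ is the constant $\theta^j_{n+k}-\theta_n^j$. Jensen's inequality on the last term yields, for every $k\ge1$,
$$-k\Delta\le\sum_{n\in\mathbb Z}\Big[\langle m_n,\theta_{n+k}-\theta_n\rangle+\tfrac L2\|\theta_{n+k}-\theta_n\|^2-\tfrac1{4L}\|L(\theta_{n+k}-\theta_n)-m_{n+k}+m_n\|^2\Big].\tag{10}$$

**Proof of (i).** Take $k=1$ in (10), drop the last term, and substitute $\delta_n=-\eta m_n$ for $0\le n<T$.

**Proof of (ii).** Rescale $f$ so that $L=1$, and put $b=1-\eta\in[0,1)$. For a bounded sequence $c$, write $\bar c_n=\eta\sum_{l\ge0}b^lc_{n-l}$. We average (10) with the weights $\eta^2b^{k-1}$, for which $\sum_{k\ge1}k\eta^2b^{k-1}=1$.

The linear term becomes $\sum_n\langle\bar m_n,\delta_n\rangle$. For finitely supported $c$, expanding the squares gives
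$$\sum_{k\ge1}\eta^2b^{k-1}\sum_n\|c_n+\dots+c_{n+k-1}\|^2=\sum_{n,n'}b^{|n-n'|}\langle c_n,c_{n'}\rangle.$$
The right side equals each of
$$\sum_n\Big(\frac2\eta\langle c_n,\bar c_n\rangle-\|c_n\|^2\Big)\qquad\text{and}\qquad\frac{1+b}\eta\sum_n\|\bar c_n\|^2.$$

Write $\delta_n=-\eta v_n$, so that $v_n=m_n+\xi_n$ for $0\le n<T$ and $v_n=0$ otherwise. Put $e_{n+1}=\bar v_n-\bar m_n$. Use the first expression for $c=\delta$. Use the second for $c_n=\delta_n-m_{n+1}+m_n$, which has $\bar c_n=-\eta(m_{n+1}+e_{n+1})$. Multiplying by $2/\eta$, we get
$$-\frac{2\Delta}\eta\le\sum_{n=0}^{T-1}\big(2\langle v_n,e_{n+1}\rangle-\eta\|v_n\|^2\big)-\frac{1+b}2\sum_{n\in\mathbb Z}\|m_n+e_n\|^2.$$

Here $e_0=-\nabla f(\theta_0)$, and $e_{n+1}=be_n+\eta\xi_n$ for $0\le n<T$. Therefore
$$2\langle v_n,e_{n+1}\rangle-\eta\|v_n\|^2=2b\langle m_n+\xi_n,e_n\rangle+\eta\|\xi_n\|^2-\eta\|m_n\|^2.$$
The correlation $\langle m_n,\xi_n\rangle$ has cancelled. Moreover, $\mathbb E\langle\xi_n,e_n\rangle=0$, because $e_n^j$ involves only earlier windows of block $j$. Keep the squares with $0\le n<T$ and use $(1+b)/2\ge b$:
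$$\sum_{n=0}^{T-1}\mathbb E\big[\|m_n\|^2+b\|e_n\|^2\big]\le\frac{2\Delta}\eta+\eta\sum_{n=0}^{T-1}\nu_n,\qquad\nu_n=\mathbb E\|\xi_n\|^2.$$

The $\xi_n$ are centered and mutually orthogonal, so
$$\sum_{n=0}^{T-1}\mathbb E\|e_n\|^2\ge\frac\eta{1+b}\sum_{n=0}^{T-1}\nu_n\big(1-b^{2(T-1-n)}\big).$$
With (2), this gives
$$\sum_{n=0}^{T-1}\mathbb E\|m_n\|^2\le\frac{2\Delta}\eta+\frac{\sigma^2}K\Big(\frac{\eta(T+1)}{1+b}+\frac{2b}{(1+b)^2}\Big)\le\frac{2\Delta}\eta+\frac{\sigma^2}K\Big(\frac{\eta T}{2-\eta}+1\Big).$$
Undoing the scaling proves (ii).

**Proof of (iii).** Let $t_n=nK+K-1$, so that $x_{t_n}=\theta_n$. Jensen's inequality gives
$$\|\nabla f(\theta_n)-m_n\|^2\le\frac{L^2}K\sum_{|t-t_n|<K}\|x_t-\theta_n\|^2.$$
For $t_n<t<t_{n+1}$, each block of $x_t$ comes from $\theta_n$ or from $\theta_{n+1}$. Hence $\|x_t-\theta_n\|^2+\|x_t-\theta_{n+1}\|^2=\|\delta_n\|^2$. Summing over $n$ completes the proof. ∎
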